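# A Short Proof of the Exact Deterioration Rate of Self-Modifying ε-Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can rewrite its own policy need not remain as good as it started. Tětek, Sklenka and Gavenčiak (2020) show that an agent which starts within $\epsilon$ of optimal loses at most $\min(\epsilon/\gamma^{t-1},\,1/(1-\gamma))$ in expected value at time $t$, and that this is tight up to a factor of $\gamma$.

We give a simpler proof of a sharper statement. The upper bound is one cancellation. The lower bound comes from an agent that forever postpones collecting a prize. It uses two policies and one self-modification, and it attains the bound exactly. We also give a short derivation of upper bounds for agents with an inaccurate utility function, belief or discount factor.

## 1 Introduction

Omohundro [7] argued that a rational agent will protect its goals from its own modifications. Everitt et al. [2] proved a formal version: if the initial policy is optimal and anticipates the effects of self-modification, its successors act optimally too.

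Tětek, Sklenka and Gavenčiak [9] asked what survives when the initial policy is only $\epsilon$-optimal. Their main result [9, Theorem 7] is that the guarantee decays exponentially in time, and that this decay can really occur. We know of no proof other than theirs. A related distinction, between near-optimality at the start and near-optimality at later histories, appears in game theory in the work of Lehrer and Sorin [4] and Mailath et al. [6].

### 1.1 Summary of our results

Throughout, we write
$$f_t=\min\Big(\frac{\epsilon}{\gamma^{t-1}},\ \frac1{1-\gamma}\Big).$$

*The expected loss at time $t$ is at most $f_t$.* The idea, that a loss at time $t$ costs $\gamma^{t-1}$ times as much at the start, is from [9], where this step is asserted. We justify it by a single identity. It needs no induction, Bellman equation or existence of an optimal policy.

*The loss can equal $f_t$.* This is where the proof becomes simpler. Most of the proof in [9] concerns tightness. It uses an infinite chain of policies, a switching time given by a ratio of logarithms, and a six-step estimate in which rounding that time costs a factor of $\gamma$.

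We instead offer the agent, at each time $t$, a one-off prize worth $f_t$. The second branch of the minimum says that this is a legal utility. The first says that never collecting the prize is $\epsilon$-optimal. The chain, the switching time and the rounding all disappear, and so does the factor $\gamma$. The example is an elementary stopping problem, in the spirit of models of procrastination such as Akerlof's [1].

*Inaccurate knowledge adds a loss that does not grow with time.* This secondary result (Theorem 5) is not used in the proof of the main theorem.

## 2 Assumptions and rationale

We use three of the standing assumptions of [9, Section 2].

1. *Bounded, exponentially discounted utility.* Each step yields a utility in $[0,1]$, and the discount factor is $\gamma\in(0,1)$.
2. *Modification-independence.* Neither the utility nor the environment reacts directly to self-modifications.
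3. *Unlimited self-modification ability.* The available modifications do not limit the value that the agent can attain. We state this formally as (U) below and show that it cannot be dropped.

## 3 Preliminaries

The model is that of [2, 9]. At step $t$, the agent takes an action $a_t$ and receives a perception $e_t$ from a finite set. The history before step $t$ is $h_t=a_1e_1\dots a_{t-1}e_{t-1}$, so $h_1=\emptyset$ is the empty history. The perception is drawn from a full-support *belief* $\rho(\cdot\mid h_ta_t)$, and step $t$ yields the *utility* $u(h_{t+1})\in[0,1]$. A *policy* is a map from histories to actions.

### 3.1 Self-modification model

An action consists of a *world action*, from a finite set, and the *name* of the policy to be used in the next step. Not every policy has a name. The agent starts with a policy $\pi_1$, plays $a_t=\pi_t(h_t)$, and continues with the policy $\pi_{t+1}$ named in $a_t$. Modification-independence means that $u$ and $\rho$ ignore all names.

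For any history $h_t$ and action $a_t$, let
$$Q(h_ta_t)=\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}u(h_{s+1})\ \Big|\ h_ta_t\Big],$$
where each later action is chosen by the policy named in the action before it. This is the realistic $Q$-value of [2]. We abbreviate
$$V^\pi(h)=Q(h\,\pi(h)).$$

A *plan* $\sigma$ is a rule that chooses world actions from past world actions and perceptions. Its value $V^\sigma(h)$ is the expected discounted utility of following $\sigma$ from $h$ on. This is well defined by modification-independence. Put $V^{\rm opt}(h)=\sup_\sigma V^\sigma(h)$. All values lie in $[0,\frac1{1-\gamma}]$.

Once a policy $\pi$ is started at $h$, the perceptions determine all later actions. The world actions therefore follow some plan, and so $V^\pi(h)\le V^{\rm opt}(h)$.

From unlimited self-modification we need only that policies can do as well as plans at the start:
$$\sup_\pi V^\pi(\emptyset)=V^{\rm opt}(\emptyset).\tag{U}$$
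This holds if a non-modifying policy that follows an optimal plan has a name, as in [2]. It also holds if the names are programs, because the first $n$ steps of a plan form a finite table and the remaining steps are worth at most $\gamma^n/(1-\gamma)$.

## 4 Definitions of bounded-rational agents

### 4.1 Bounded-optimization agents

**Definition 1** ([9]). A policy $\pi$ is an *$\epsilon$-optimizer for the history $h$* if $V^\pi(h)\ge\sup_{\pi'}V^{\pi'}(h)-\epsilon$.

The agent's *loss at time $t$* is
$$L_t=V^{\rm opt}(h_t)-V^{\pi_t}(h_t)\ge0 .$$
Unless stated otherwise, expectations over $h_t$ take perceptions from $\rho$ and actions $a_i=\pi_i(h_i)$.

### 4.2 Bounded-knowledge agents

**Definition 2** (after [9]). Let $u^*,\rho^*,\gamma^*$ be the correct utility, belief and discount factor, where $u^*,\rho^*$ are modification-independent and $\gamma\le\gamma^*<1$. The agent has *errors at most* $\epsilon_u,\epsilon_\rho\in[0,1]$ if $|u-u^*|\le\epsilon_u$ everywhere, and $\rho(\cdot\mid ha)$ is always within total variation distance $\epsilon_\rho$ of $\rho^*(\cdot\mid ha)$.

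We write $L_t^*$ for the loss of the same agent evaluated with $u^*,\rho^*,\gamma^*$.

## 5 Exposition of the results

### 5.1 Performance of ε-optimizers deteriorates at an exact worst-case rate

The following is [9, Theorem 7], with exact equality in place of equality up to a factor of $\gamma$.

**Theorem 3.** *Let $u$ and $\rho$ be modification-independent, and let the agent's initial policy $\pi_1$ be an $\epsilon$-optimizer for the empty history.*

*(a) For every $t\ge1$ we have $\mathbb E[L_t]\le f_t$. In particular,*
$$\mathbb E\big[Q(h_t\,\pi_t(h_t))\big]\ \ge\ \mathbb E\big[Q(h_t\,\pi_1(h_t))\big]-f_t.\tag{1}$$

*(b) If $\pi_1$ is an $\epsilon$-optimizer for $h_t$, then*
$$Q(h_t\,\pi_1(h_t))+\epsilon\ \ge\ Q(h_t\,\pi_t(h_t)).\tag{2}$$
*The same statement holds with $\pi_1$ and $\pi_t$ exchanged.*

*(c) For all $\epsilon\ge0$ and $\gamma\in(0,1)$, there are an environment and an agent such that $L_t=f_t$ for every $t\ge1$, and (1) is an equality for every $t\ge2$. Moreover, its initial policy is an $\epsilon$-optimizer for every history.*

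In [9], the hypothesis of (b) is placed on "the agent", which could mean either $\pi_1$ or $\pi_t$. We give the valid inequality for each reading.

Part (c) likewise covers both meanings of tightness. The calculation in [9] measures the loss against the optimum, whereas (1) measures it against $\pi_1$. The latter is meaningful only for $t\ge2$, since at $t=1$ it compares $\pi_1$ with itself.

The case $\epsilon=0$ gives Theorem 16 of Everitt et al. [2], as was observed in [9].

**Corollary 4.** *If $\epsilon=0$, then $L_t=0$ for every perception sequence. If, in addition, $\pi_1$ is a $0$-optimizer for every history, then $Q(h_t\,\pi_t(h_t))=Q(h_t\,\pi_1(h_t))$ for every perception sequence.*

### 5.2 Combining the four kinds of error

Let $k=\lceil-1/\log_2\gamma\rceil$ and $\lambda=(\gamma^*/\gamma)^{k-1}$. Since $\gamma^{k-1}>1/2$, we have $1\le\lambda<2$. Define
$$f_{\rm util}=\frac{2\epsilon_u}{1-\gamma},\qquad f_{\rm bel}=\frac2{1-\gamma}-\frac{2(1-\epsilon_\rho)}{1-\gamma(1-\epsilon_\rho)},$$
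$$f_{\rm disc}=\frac{(\gamma^*)^k+(\gamma^*)^{k-1}-1}{1-\gamma^*}-\lambda\,\frac{\gamma^k+\gamma^{k-1}-1}{1-\gamma}.$$

**Theorem 5.** *An agent with errors at most $\epsilon_u,\epsilon_\rho$ satisfies, for every $t$ and every perception sequence,*
$$L_t^*\le\lambda\,(L_t+f_{\rm util}+f_{\rm bel})+f_{\rm disc}.$$

Only $L_t$ on the right depends on time. Theorem 3 bounds its expectation, and by Corollary 4 it vanishes for perfect optimizers.

Taking one kind of error at a time recovers the upper bounds of [9, Theorems 9 and 13]. Our $f_{\rm bel}$ is $1/\gamma$ times the expression in [9, Theorem 11], because the first utility counted by $Q$ already depends on a new perception. Theorem 5 differs from the combined bound [9, Theorem 14] in two further respects, which Section 7.2 shows to be necessary. We do not revisit the bounded-knowledge lower bounds of [9].

## 6 Future work

**Several errors at once.** Theorem 3 gives the exact worst case for optimization error alone. We do not know the exact worst case when all four errors are present.

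**Restricted modifications.** Our example needs just one modification, to a policy that is $\epsilon$-optimal at the start but not later. It would be useful to find checkable restrictions on successor policies that exclude this.

## 7 Derivation of the results

### 7.1 Performance of ε-optimizers deteriorates at an exact worst-case rate

Recall **Theorem 3:** *the expected loss at time $t$ is at most $f_t$, inequalities (1) and (2) hold, and $f_t$ is attained.*

*Proof.*

**Inequality (1).** Fix $t$. The history $h_t$ takes finitely many values $h$, one for each perception sequence. Choose any plan $\sigma_h$ for each of them. Let $\sigma$ be the plan that copies the agent's world actions for $t-1$ steps and then follows $\sigma_{h_t}$.

By modification-independence, $\sigma$ and the agent have the same distribution of perceptions and utilities in the first $t-1$ steps. These steps cancel, leaving
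$$\gamma^{t-1}\,\mathbb E\big[V^{\sigma_{h_t}}(h_t)-V^{\pi_t}(h_t)\big]=V^\sigma(\emptyset)-V^{\pi_1}(\emptyset)\le\epsilon,$$
where the inequality is Definition 1 together with (U). Taking the supremum over the plans $\sigma_h$ gives $\mathbb E[L_t]\le\epsilon/\gamma^{t-1}$. Also $L_t\le\frac1{1-\gamma}$, so $\mathbb E[L_t]\le f_t$. Now (1) follows from $V^{\pi_1}\le V^{\rm opt}$.

**Inequality (2).** Apply Definition 1 with $\pi=\pi_1$ and $\pi'=\pi_t$, or the other way round.

**Tightness.** There is one perception, and the world actions are *wait* and *take*. The utility is $0$ until the first *take*. If that happens in step $s$, the utility is $(1-\gamma)f_s\in[0,1]$ in step $s$ and in every later step.

After $t-1$ waits, taking at once is worth $f_t$. First taking in a later step $s$ is worth $\gamma^{s-t}f_s\le f_t$, and never taking is worth $0$. After a *take*, actions no longer matter. Hence *take* is optimal at every history, whichever name accompanies it. In particular, (U) holds.

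Let $\omega$ and $\pi_1$ be the named policies
$$\omega(h)=(\textit{wait},\omega),\qquad \pi_1(h)=\begin{cases}(\textit{wait},\omega)&\text{if }h=\emptyset,\\(\textit{take},\pi_1)&\text{otherwise.}\end{cases}$$
The agent waits forever, so $V^{\pi_t}(h_t)=0$ and $L_t=f_t$ for all $t\ge1$. For $t\ge2$ we have $V^{\pi_1}(h_t)=f_t$, so (1) is an equality. Finally, $\pi_1$ loses $f_1\le\epsilon$ at the empty history and nothing at any other history. ∎

*Proof of Corollary 4.* The loss $L_t$ is non-negative and has expectation at most $0$. Every perception sequence has positive probability, so $L_t=0$ on each. Thus $V^{\pi_t}(h_t)\ge V^{\pi_1}(h_t)$, and (2) gives the reverse inequality. ∎

*Remark (unlimited self-modification cannot be dropped).* Let the utility be the last world action, which is $0$ or $1$. Suppose that only two policies have names. The policy $\omega$ always plays $(0,\omega)$. The policy $\pi_1$ plays $(0,\omega)$ in step 2 and $(1,\omega)$ in all other steps. No first action is worth more than $1$, so $\pi_1$ is a $0$-optimizer for the empty history. Yet $V^{\pi_1}(h_3)=1$ and $V^{\pi_3}(h_3)=0$, so (1) fails.

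### 7.2 Combining the four kinds of error

Recall **Theorem 5:** $L_t^*\le\lambda(L_t+f_{\rm util}+f_{\rm bel})+f_{\rm disc}$.

The first step below is the coupling used in [9]. It is a form of the simulation lemma of Kearns and Singh [3], for which Lobel and Parr [5] give a sharp version. In the second step, $\lambda$ is a dual multiplier for the linear program in [9], so that program need not be solved. Using $\lambda=1$ instead would give the familiar term $\frac1{1-\gamma^*}-\frac1{1-\gamma}$ of Petrik and Scherrer [8].

*Proof.* Fix $h_t$ and a plan $\sigma$. For $j\ge0$, let $x_j$ be the expected utility of $\sigma$ in step $t+j$ minus that of the agent, both starting from $h_t$ and evaluated with $u,\rho$. Define $x_j^*\in[-1,1]$ in the same way with $u^*,\rho^*$. Then $\sum_j\gamma^jx_j\le L_t$.

**Utility and belief.** For any fixed plan, couple its runs under $\rho$ and $\rho^*$ so that, while they agree, the next perceptions agree with probability at least $1-\epsilon_\rho$. The runs then agree through step $t+j$ with probability at least $(1-\epsilon_\rho)^{j+1}$. Applying this to $\sigma$ and to the agent gives
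$$|x_j^*-x_j|\le2\epsilon_u+2\big(1-(1-\epsilon_\rho)^{j+1}\big).$$
Summing with weights $\gamma^j$ yields $\sum_j\gamma^jx_j^*\le L_t+f_{\rm util}+f_{\rm bel}$.

**Discount factor.** Since $|x_j^*|\le1$,
$$\sum_j(\gamma^*)^jx_j^*\ \le\ \lambda\sum_j\gamma^jx_j^*+\sum_j\big|(\gamma^*)^j-\lambda\gamma^j\big|.$$
The difference $(\gamma^*)^j-\lambda\gamma^j$ is non-positive for $j<k-1$, zero for $j=k-1$, and non-negative for $j\ge k$. Summing the geometric series shows that the last sum equals $f_{\rm disc}$. The supremum of the left side over $\sigma$ is $L_t^*$. ∎

*Remark.* The combined bound in [9, Theorem 14(1)] has no factor $\lambda$, and it averages over histories drawn from $\rho^*$ instead of $\rho$. Neither is possible in general.

- *The factor $\lambda$.* Let $u=u^*$, $\rho=\rho^*$, $\gamma=2/3$ and $\gamma^*=4/5$, so that $\lambda=6/5$ and $f_{\rm disc}=9/5$. The first action chooses between the utility streams $(1,1,0,0,\dots)$ and $(0,1,1,1,\dots)$. An agent choosing the former has $L_1=1/3$ and $L_1^*=11/5$. This equals $\lambda L_1+f_{\rm disc}$ and exceeds $L_1+f_{\rm disc}$.

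- *The choice of measure.* Let $\gamma=\gamma^*$, and let $u=u^*$ be the last world action, $0$ or $1$. In each step an alarm is perceived with probability $\epsilon_\rho$ under $\rho^*$ and $\eta<\epsilon_\rho$ under $\rho$. The agent plays $1$ until the first alarm and $0$ afterwards. Its expected loss at time $t$ under $\rho^*$ is $(1-(1-\epsilon_\rho)^{t-1})/(1-\gamma)$, which exceeds $f_{\rm bel}$ for small $\epsilon_\rho$ and large $t$. Letting $\eta\to0$ leaves this loss unchanged but sends $\epsilon=L_1$, and hence $f_t$, to $0$.
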